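\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem,geometry,hyperref}

\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ts}{\theta^{\star}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\abar}{\bar a}
\newcommand{\aund}{\underline a}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{hypothesis}{Hypothesis}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\textbf{The Critical Curvature of Non-Bayesian Social Learning with Vanishing Attention}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
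Members of a group often learn by pooling the opinions around them and then adding their own evidence. Oukaci, Rodr\'iguez Farr\'es and Cerquides proved that heterogeneous and time-varying pooling rules lead to the truth when the rules are fixed in advance, signals are independent across agents, and the logarithmic curvature of every rule lies in $[-1,1]$. We show that all three restrictions can be relaxed once the attention paid to neighbors is small. Learning then holds for every curvature bound below an explicit integer $g\ge2$, even if signals are arbitrarily correlated and the rules react to the whole history. This threshold is exact on every undirected network, where it equals $2$ unless each agent can learn alone, and on every directed network with two states. For arbitrary attention and curvature in $[-1,1]$, we replace independence by full support of the joint signal law, and we show that it cannot simply be dropped. In both regimes the expected error decays exponentially in the cumulative attention.
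\end{abstract}

\noindent\textbf{Keywords:} Non-Bayesian social learning, logarithmic curvature, correlated signals, convergence rate.

\section{Introduction}

A committee, a market or a network of sensors may have to identify a state of the world that some of its members cannot identify alone. Those members must rely on others. They also inherit the mistakes of others, since even a well-informed agent sometimes receives a long run of misleading evidence. Whether the group reaches the truth therefore depends on how strongly its members react to a neighbor who disagrees with them.

In non-Bayesian social learning, each agent pools the current beliefs of her neighbors and processes her own signal by Bayes' rule. The subject grew out of DeGroot's averaging model \cite{degroot} and the work of Jadbabaie et al.\ \cite{jmst}. Molavi, Tahbaz-Salehi and Jadbabaie \cite{mtj} measured the reaction to disagreement by the \emph{logarithmic curvature} of the pooling rule, and proved learning when it lies in $[-1,1]$. Oukaci, Rodr\'iguez Farr\'es and Cerquides \cite[Theorem~1]{orc} extended this to rules that differ across agents and periods. They assume that the rules are deterministic, that signals are independent across agents, and that the attention $\lambda_t$ paid to neighbors satisfies $t\lambda_t\to\infty$.

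The range $[-1,1]$ confines every rule between the harmonic and the arithmetic mean. This makes a weighted sum of the odds against the truth a supermartingale, on which the proof in \cite{orc} rests. We use a different potential and find that, when attention is small, the true boundary lies at least twice as far out. Our contributions are the following.

\begin{itemize}
\item We prove learning for every curvature bound $\rho<g$ when attention is small, in particular when $\lambda_t\to0$. Here $g\ge2$ is a path length determined by the graph and the likelihoods. Signals may be arbitrarily correlated, and rules and weights may depend on the history (Theorem~\ref{thm:main}(A)).
\item For $\rho=1$ and arbitrary attention, we weaken independence to full support (Theorem~\ref{thm:main}(B)). Our theorem thus contains Theorem~1 of \cite{orc}. In both cases it adds a finite-time error bound.
\item We show that the threshold $g$ is exact for undirected networks and for two states (Theorem~\ref{thm:fail} and Corollary~\ref{cor:critical}). The exponent in the error bound has the best possible order (Proposition~\ref{prop:slow}).
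\item We disprove the conjecture in \cite[Section~6]{orc} that independence can be removed from their theorem with no replacement (Proposition~\ref{prop:corr}).
\end{itemize}

Much of the related literature treats one particular rule. For log-linear pooling, Nedi\'c, Olshevsky and Uribe \cite{nou} give non-asymptotic rates, and Uribe and Jadbabaie \cite{uj} allow decaying weights on changing graphs. For linear pooling, Kayaalp et al.\ \cite{kits} study the exponential rate under constant weights. Parasnis, Franceschetti and Touri \cite{pft} allow random graphs and dependent signals in the linear model of \cite{jmst}, where only the agent's own term in the average receives the new signal. The min-rule of Mitra, Richards and Sundaram \cite{mrs} reacts more sharply than any rule considered here, but it requires each agent to keep a second, purely private belief.

Two ideas from elsewhere are close to our argument. Fractional powers of likelihood ratios are a standard tool, used for instance by Frick, Iijima and Ishii \cite{fii} to study the stability of beliefs. The competition between frequent small corrections and rare large errors is the mechanism behind the Derrida--Hilhorst singularity for products of random $2\times2$ matrices \cite{dh,ggg}. Our proofs are self-contained, and we indicate where they adapt steps from \cite{jmst,mtj,orc}.

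Section~\ref{sec:model} describes the model. Section~\ref{sec:main} states the learning theorem and Section~\ref{sec:sharp} its converses. Section~\ref{sec:ex} gives examples, and Sections~\ref{sec:disc} and~\ref{sec:concl} discuss what remains open and conclude. The main proofs are in Appendices~\ref{app:A} and~\ref{app:B}.

\section{Model}\label{sec:model}

We keep the dynamics of \cite{orc} and weaken the assumptions.

\subsection{Mathematical Setup}

The agents $\cN=\{1,\dots,n\}$, $n\ge2$, are the nodes of a directed graph $\cG$. An edge $(i,j)$ means that $i$ listens to $j$, and $\cN_i$ consists of $i$ and the agents she listens to. The state space $\Theta$ has $K\ge2$ elements, and $\ts$ is the true state. In period $t+1$, agent $i$ receives a signal $\omega_{i,t+1}$ from a finite set $\Omega_i$, whose likelihood in state $\theta$ is $\ell_i^\theta$. We write $\cF_t$ for the $\sigma$-field generated by all signals up to time $t$, $\PP$ for their true law, and $\E_t=\E[\,\cdot\mid\cF_t]$.

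Let $\mu_{it}$ be the belief of agent $i$ and let $\mu_t(\theta)=(\mu_{jt}(\theta))_{j\in\cN}$. Given a $C^2$ aggregation function $\psi_{i,t}:(0,\infty)^n\to(0,\infty)$, she forms an interim belief $\zeta_{it}$ and updates it:
\begin{equation}\label{eq:update}
\zeta_{it}(\theta)=\frac{\psi_{i,t}(\mu_t(\theta))}{S_{it}},\qquad
\mu_{i,t+1}(\theta)=\frac{\zeta_{it}(\theta)\,\ell_i^\theta(\omega_{i,t+1})}{\sum_{\theta'}\zeta_{it}(\theta')\,\ell_i^{\theta'}(\omega_{i,t+1})},
\end{equation}
where $S_{it}=\sum_\theta\psi_{i,t}(\mu_t(\theta))$. The choice of $\psi_{i,t}$ may depend in any way on all signals up to time $t$. We say that \emph{all agents learn} if $\mu_{it}(\ts)\to1$ for every $i$.

\subsection{Definitions and Assumptions}

\subsubsection{Aggregation Functions and Network Weights}

\begin{definition}[Influence, trust and curvature]
The influences, trust weights and cross-effects of $\psi_{i,t}$ are
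\[
e_{ij,t}=\frac{\partial\log\psi_{i,t}}{\partial\log x_j},\qquad
a_{ij,t}=e_{ij,t}(\mathbf 1),\qquad
H^{i,t}_{jk}=\frac{\partial e_{ij,t}}{\partial\log x_k}.
\]
For distinct $j,k\in\cN_i$, the logarithmic curvature is $-H^{i,t}_{jk}/(e_{ij,t}e_{ik,t})$.
\end{definition}

The basic example is the constant elasticity of substitution (CES) rule $(\sum_j a_{ij,t}x_j^p)^{1/p}$, whose curvature is identically $p$. The values $p=-1,0,1$ give the harmonic, geometric and arithmetic means.

\begin{hypothesis}\label{H1}
There is a constant $\rho\ge1$ such that, after every history, each $\psi_{i,t}$ satisfies:
\begin{enumerate}[label=(\roman*)]
\item $\partial_{x_j}\psi_{i,t}>0$ for $j\in\cN_i$, and $\partial_{x_j}\psi_{i,t}\equiv0$ otherwise;
\item $\psi_{i,t}$ is homogeneous of degree one and $\psi_{i,t}(\mathbf 1)=1$;
\item $|H^{i,t}_{jk}|\le\rho\,e_{ij,t}\,e_{ik,t}$ on $(0,\infty)^n$ for all $j\ne k$.
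\end{enumerate}
\end{hypothesis}

\begin{hypothesis}\label{H2}
The graph $\cG$ is strongly connected. For constants $0<\aund\le\abar<1$ and a deterministic sequence $\lambda_t\in(0,1)$, after every history,
\[
a_{ij,t}\ge\aund\lambda_t\quad(j\in\cN_i\setminus\{i\}),\qquad \sum_{j\ne i}a_{ij,t}\le\abar\lambda_t .
\]
\end{hypothesis}

We call $\lambda_t$ the \emph{attention} and $\Lambda_t=\sum_{s<t}\lambda_s$ the \emph{cumulative attention}.

\subsubsection{Private Information and Return Length}

\begin{hypothesis}\label{H3}
We have $c_\ell:=\min_{i,\theta,\omega}\ell_i^\theta(\omega)>0$. For each $\theta\ne\ts$, some agent has $\ell_i^\theta\ne\ell_i^{\ts}$. Finally, $\PP(\omega_{i,t+1}=\omega\mid\cF_t)=\ell_i^{\ts}(\omega)$ for all $i,t,\omega$.
\end{hypothesis}

Each agent's own signals are thus i.i.d. The dependence between different agents' signals within a period is unrestricted and may change over time.

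For $\theta\neq\ts$, call the pair $(i,\theta)$ \emph{blind} if $\ell_i^\theta=\ell_i^{\ts}$ and \emph{informed} otherwise. Let $B_\theta$ be the set of agents blind to $\theta$. Let $B$ be the set of agents in some blind pair, and $I$ the set of agents in some informed pair. These two sets cover $\cN$, and they may overlap when $K\ge3$.

\begin{definition}[Return length]\label{def:g}
A walk of length $m$ is a sequence $i_0,\dots,i_m$ with $i_k\in\cN_{i_{k-1}}$; repetitions are allowed. With $\min\emptyset=\infty$, set
\begin{align*}
g_\theta&=\min\{m\ge2:\text{ some walk has } i_0,i_m\in B_\theta \text{ and } i_1,\dots,i_{m-1}\notin B_\theta\},\\
g&=\min\{m\ge2:\text{ some walk has } i_0,i_m\in B \text{ and } i_1,\dots,i_{m-1}\in I\}.
\end{align*}
\end{definition}

The return length is the number of links that a blind agent's opinion must cross to reach a blind agent again through informed ones. If $B_\theta\ne\emptyset$, strong connectivity gives $2\le g\le g_\theta\le n$. If $B=\emptyset$, then $g=\infty$.

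\subsubsection{Initial Beliefs}

\begin{hypothesis}\label{H4}
Each $\mu_{i0}$ is a fixed distribution with full support on $\Theta$.
\end{hypothesis}

\section{Convergence and Convergence Rate}\label{sec:main}

Our main result covers two regimes, one with small attention and one with arbitrary attention.

\begin{theorem}\label{thm:main}
Assume Hypotheses~\ref{H1} to~\ref{H4} and one of the following conditions.
\begin{enumerate}[label=\textup{(\Alph*)}]
\item $\rho<g$ and $\limsup_t\lambda_t<\lambda_\star$, where $\lambda_\star>0$ is a constant depending only on $\rho$, $\aund$, $\cG$ and the likelihoods.
\item $\rho=1$, the trust weights are deterministic, and for some $\pi>0$ every signal profile in $\prod_i\Omega_i$ has conditional probability at least $\pi$ in every period.
\end{enumerate}
Then there are $C,c>0$, which do not depend on the choice of rules, such that
\begin{equation}\label{eq:rate}
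\E\bigl[1-\mu_{it}(\ts)\bigr]\le C e^{-c\Lambda_t}\qquad\text{for all } i\in\cN,\ t\ge0 .
\end{equation}
If $t\lambda_t\to\infty$, then almost surely all agents learn and $1-\mu_{it}(\ts)=o(e^{-c\Lambda_t/2})$. Under \textup{(B)}, almost sure learning requires only $\Lambda_t\to\infty$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:A}.
\end{proof}

The hypotheses of \cite[Theorem~1]{orc} imply (B) with $\pi=c_\ell^n$. If $\lambda_t\to0$, then (A) holds on every network for every $\rho<2$. Under (A), agents may also favor the neighbors who currently agree with them, provided that the weights respect Hypothesis~\ref{H2}.

\begin{remark}
The following informal count explains the threshold. Suppose that blind agents assign odds $u$ to a false state. Listening to informed neighbors lowers $\log u$ at a rate of order $\lambda$. In the other direction, a rule of curvature $\rho$ can pass a fraction $\lambda^{1/\rho}$ of the odds along each link, so an echo of size $\lambda^{g/\rho}u$ returns to the blind agents. A misleading run of signals magnifies this echo by a factor $F$ with probability about $1/F$. Echoes larger than $u$ therefore arrive at a rate of about $\lambda^{g/\rho}$, which is negligible compared with $\lambda$ exactly when $\rho<g$. For two agents, $\lambda^{2/\rho}$ is the Derrida--Hilhorst scaling \cite{dh,ggg}.
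\end{remark}

\section{The Critical Curvature}\label{sec:sharp}

Above the return length, learning can fail for either sign of the curvature, however informative the signals of the informed agents are.

\begin{theorem}\label{thm:fail}
Fix a strongly connected graph, likelihoods as in Hypothesis~\ref{H3}, a state $\theta\neq\ts$ and a number $\rho>g_\theta$. There is a sequence with $\lambda_t\to0$ and $t\lambda_t\to\infty$ for which the following holds under Hypotheses~\ref{H2} to~\ref{H4}.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If every agent uses the CES rule with parameter $\rho$, the probability that all agents learn is zero.
\item If $K=2$ and every agent uses the CES rule with parameter $-\rho$, the probability that $\mu_{it}(\theta)\to1$ for all $i$ tends to one as $\max_i\mu_{i0}(\ts)\to0$.
\end{enumerate}
If $g_\theta$ is attained by a closed walk, as in every undirected graph, one can take $\lambda_t=(t+2)^{-b}$ for any $b\in(0,1)$.
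\end{theorem}

\begin{proof}
See Appendix~\ref{app:B}.
\end{proof}

For a given graph and given likelihoods, define the \emph{critical curvature} $\rho_c$ as the supremum of those $\rho$ for which Hypotheses~\ref{H1} to~\ref{H4}, together with $\lambda_t\to0$ and $t\lambda_t\to\infty$, guarantee almost sure learning.

\begin{corollary}\label{cor:critical}
We have $2\le g\le\rho_c\le\min_{\theta\neq\ts}g_\theta$. If $K=2$ or $\cG$ is undirected, then $\rho_c=g$. On an undirected graph, $\rho_c=2$ if $B\ne\emptyset$ and $\rho_c=\infty$ otherwise.
\end{corollary}

\begin{proof}
The inequalities follow from Theorems~\ref{thm:main} and~\ref{thm:fail}. When $K=2$, the two definitions in Definition~\ref{def:g} coincide. If $\cG$ is undirected and $B_\theta\neq\emptyset$, an edge between $B_\theta$ and its complement gives $g_\theta=2$.
\end{proof}

The next result shows that the exponent in Theorem~\ref{thm:main} has the right order. It also shows that, beyond curvature one, $\Lambda_t\to\infty$ no longer suffices for almost sure learning.

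\begin{proposition}\label{prop:slow}
Assume Hypotheses~\ref{H2} to~\ref{H4} and $B\ne\emptyset$. Let every agent use the CES rule with parameter $p>0$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item There is a constant $C'$ such that, whenever all agents learn, $\inf_t e^{C'\Lambda_t}(1-\mu_{it}(\ts))>0$ for each $i\in B$.
\item If $p>1$ and $\lambda_t=1/((t+3)\log(t+3))$, the probability that all agents learn is zero.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:B}. In case (ii) with $1<p<g$, beliefs still converge to the truth in probability, by \eqref{eq:rate}.

\section{Applications and Examples}\label{sec:ex}

\subsection{The CES family on a committee and on a ring}

Consider the committee of \cite[Section~5.2]{orc}, with attention $\lambda_t=(t+2)^{-0.3}$. Its graph is complete and its engineers are blind to cost, so $\rho_c=2$. Members may choose any CES parameters in, say, $[-1.9,1.9]$, change them in response to the evidence, and read overlapping reports. They still learn almost surely, with expected error at most $C\exp(-ct^{0.7})$. If they all use the parameter $2.1$, they almost surely fail.

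Now take a directed ring of $n$ agents. One has uninformative signals, and each of the others can identify $\ts$ alone. Here $g=g_\theta=n$, so $\rho_c=n$. Making the links reciprocal lowers $\rho_c$ to $2$. Additional communication can therefore shrink the set of rules that guarantee learning.

\subsection{An example with correlated signals}

\begin{proposition}\label{prop:corr}
Theorem~1 of \cite{orc} is false if independence across agents is omitted from its hypotheses.
\end{proposition}

\begin{proof}
Take two agents with uniform priors on $\{\ts,\theta_+,\theta_-\}$. Both use the arithmetic mean with weights $1/2$, which corresponds to $\lambda_t=3/4$ and $\aund=\abar=2/3$. For $\omega\in\{-1,1\}$, let $\ell_i^{\ts}(\omega)=1/2$ and $\ell_i^{\theta_\pm}(\omega)=1/2\pm\omega/4$. Let the $\omega_{1,t}$ be i.i.d.\ uniform and put $\omega_{2,t}=-\omega_{1,t}$. If the interim beliefs at time $t$ are uniform, then
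\[
\mu_{i,t+1}(\ts)=\tfrac13,\qquad \mu_{i,t+1}(\theta_\pm)=\tfrac13\pm\tfrac16\,\omega_{i,t+1}.
\]
The average of these two posteriors is uniform again. Hence $\mu_{it}(\ts)=1/3$ forever.
\end{proof}

Either agent would learn in isolation, so $g=\infty$ here. Thus neither small attention in (A) nor full support in (B) can be deleted.

\section{Discussion and Future Work}\label{sec:disc}

\paragraph{The remaining cases.} We do not settle the boundary case $\rho=g$. On directed graphs with three or more states, $g$ may be smaller than $\min_\theta g_\theta$, and then Corollary~\ref{cor:critical} only brackets $\rho_c$.

\paragraph{Regular attention.} When no shortest return walk is closed, the sequence in Theorem~\ref{thm:fail} oscillates. A regular sequence such as $t^{-b}$ may tolerate a larger curvature on those graphs.

\paragraph{Constants.} Our values of $\lambda_\star$ and $c$ deteriorate quickly with $n$, and we have not tried to optimize them.

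\section{Conclusion}\label{sec:concl}

The harmonic and arithmetic means do not mark the limits of successful aggregation when attention to neighbors fades. On undirected networks with a blind agent, the limit is curvature two. On directed networks with two states, it is the return length. Below this limit, learning survives arbitrary correlation of signals and history-dependent rules, and the error decays exponentially in the cumulative attention.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:A}

For $\theta\ne\ts$, define the odds, the interim odds and the likelihood ratios
\[
r_{it}(\theta)=\frac{\mu_{it}(\theta)}{\mu_{it}(\ts)},\qquad
z_{it}(\theta)=\frac{\psi_{i,t}(\mu_t(\theta))}{\psi_{i,t}(\mu_t(\ts))},\qquad
L_{it}(\theta)=\frac{\ell_i^\theta(\omega_{it})}{\ell_i^{\ts}(\omega_{it})}.
\]
By \eqref{eq:update} and Hypothesis~\ref{H3},
\[
r_{i,t+1}(\theta)=L_{i,t+1}(\theta)z_{it}(\theta),\qquad c_\ell\le L_{i,t+1}(\theta)\le c_\ell^{-1},\qquad \E_tL_{i,t+1}(\theta)=1 .
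\]
For a blind pair, $L_{it}(\theta)=1$. Put $R_{it}=\sum_{\theta\ne\ts}r_{it}(\theta)$ and $Z_{it}=\sum_{\theta\ne\ts}z_{it}(\theta)$, so that $1+R_{it}=1/\mu_{it}(\ts)$ and $1+Z_{it}=1/\zeta_{it}(\ts)$.

\subsection{One-step estimates}

The estimates in this subsection hold after every history and for every $\lambda_t\in(0,1)$. For $\rho=1$, the first lemma appears in \cite[Lemmas~A.9 and~A.10]{mtj} and \cite[Appendix~A]{orc}.

\begin{lemma}\label{lem:curv}
Fix $i,t$ and omit these indices. For $x\in(0,\infty)^n$:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\psi(x)^{\rho}\le\sum_ja_jx_j^{\rho}$ and $\psi(x)^{-\rho}\le\sum_ja_jx_j^{-\rho}$;
\item if $x_j\le\Gamma x_k$ for all $j,k\in\cN_i$, then $\Gamma^{-\rho}a_k\le e_k(x)\le\Gamma^\rho a_k$ for $k\in\cN_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Homogeneity gives $\sum_je_j=1$, so the symmetric matrix $H$ has zero row sums.

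(i) For $p=\pm\rho$, let $\varphi(x)=\psi(x^{1/p})^p$, with powers taken coordinatewise. In logarithmic coordinates, $\log\varphi$ has gradient $(e_j)$ and Hessian $H/p$, both evaluated at $x^{1/p}$. For $d\in\mathbb R^n$ it follows that
\[
\frac1{\varphi(x)}\sum_{j,k}d_jd_k\,x_jx_k\,\partial_j\partial_k\varphi(x)
=-\sum_{j<k}\Bigl(e_je_k+\frac{H_{jk}}p\Bigr)(d_j-d_k)^2\le0 .
\]
So $\varphi$ is concave and lies below its tangent plane at $\mathbf 1$, which is $\sum_ja_jx_j$.

(ii) Along $s\mapsto x^s$, $s\in[0,1]$,
\[
\Bigl|\frac{d}{ds}\log e_k\Bigr|=\Bigl|\sum_{j\in\cN_i\setminus\{k\}}\frac{H_{kj}}{e_k}\log\frac{x_j}{x_k}\Bigr|\le\rho\log\Gamma .
\]
Integrating over $s$ gives the claim.
\end{proof}

Let $M_{it}=\max\{r_{kt}(\theta):k\in\cN_i,\ \theta\ne\ts\}$.

\begin{lemma}\label{lem:step}
For $\theta\ne\ts$ and $j,k\in\cN_i$, we have $z_{it}(\theta)\le M_{it}$ and
\begin{align}
\mu_{jt}(\theta)&\le KM_{it}\,\mu_{kt}(\ts),\label{eq:cross}\\
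z_{it}(\theta)^\rho&\le r_{it}(\theta)^\rho+2\lambda_t(KM_{it})^\rho.\label{eq:crude}
\end{align}
\end{lemma}

\begin{proof}
The first bound follows from monotonicity and homogeneity. Since $\mu_{jt}(\theta)\le\min\{1,r_{jt}(\theta)\}$,
\[
\frac{\mu_{jt}(\theta)}{\mu_{kt}(\ts)}=\mu_{jt}(\theta)(1+R_{kt})\le r_{jt}(\theta)+R_{kt}\le KM_{it}.
\]
Lemma~\ref{lem:curv}(i) gives $z_{it}(\theta)^\rho\le\sum_{j,k}a_{ij,t}a_{ik,t}\bigl(\mu_{jt}(\theta)/\mu_{kt}(\ts)\bigr)^\rho$. The term $j=k=i$ is at most $r_{it}(\theta)^\rho$. The other terms have total weight $1-a_{ii,t}^2\le2\lambda_t$, and \eqref{eq:cross} applies to them.
\end{proof}

We now define a potential for the blind pairs. Let $d_\theta(i)\le n-1$ be the directed distance from $i$ to $\cN\setminus B_\theta$, and put
\[
J=(4K)^\rho,\qquad \eta=\frac{\aund}{2J^2},\qquad c_0=\eta^n\log2,\qquad w_i(\theta)=2^{-\eta^{d_\theta(i)}}\in[\tfrac12,1).
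\]
Informed pairs have $w_i(\theta)=1/2$. Define
\[
U_t=\max_{(i,\theta)\text{ blind}}\frac{r_{it}(\theta)}{w_i(\theta)},\qquad
Q_t=\max_{(i,\theta)\text{ informed}}r_{it}(\theta),
\]
with $U_t=0$ if $B=\emptyset$. Let $Q_t^\partial\le Q_t$ be the second maximum restricted to agents in $\bigcup_{i\in B}\cN_i$.

\begin{lemma}[Contraction on blind pairs]\label{lem:blind}
Let $B\ne\emptyset$. If $Q_t^\partial\le U_t/2$, then $U_{t+1}\le e^{-c_0\lambda_t}U_t$. In all cases, with $C_0=2J+\rho2^\rho c_0$,
\begin{equation}\label{eq:blind}
U_{t+1}^\rho\le e^{-\rho c_0\lambda_t}U_t^\rho+C_0\lambda_t(Q_t^\partial)^\rho .
\end{equation}
\end{lemma}

\begin{proof}
Omit the index $t$, fix a blind pair $(i,\theta)$, and write $w_k=w_k(\theta)$. Only coordinates in $\cN_i$ matter.

Suppose that $Q^\partial\le U/2$. Then $r_k(\theta')\le w_k(\theta')U$ for all $k\in\cN_i$ and $\theta'\neq\ts$, so $M_i\le U$. The numbers $\mu_k(\ts)$ may have very different sizes, so we truncate them:
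\[
\underline\mu=\min_{k\in\cN_i}\mu_k(\ts),\qquad y_k=\min\{\mu_k(\ts),\,2K\underline\mu\}.
\]
We still have $\mu_k(\theta)\le Uw_ky_k$. If $y_k=\mu_k(\ts)$, this is the bound on $r_k(\theta)$. Otherwise $Uw_ky_k\ge KU\underline\mu\ge\mu_k(\theta)$ by \eqref{eq:cross}. Monotonicity and homogeneity now give
\[
\log_2\frac{z_i(\theta)}U\le\log_2\frac{\psi_i(wy)}{\psi_i(y)}=-\sum_{k\in\cN_i}\tilde e_k\,\eta^{d_\theta(k)},
\qquad \tilde e_k=\int_0^1e_{ik}(w^sy)\,ds .
\]
The $\tilde e_k$ sum to one. All coordinates of $w^sy$ lie in $[\underline\mu/2,2K\underline\mu]$, so Lemma~\ref{lem:curv}(ii) gives $a_{ik}/J\le\tilde e_k\le Ja_{ik}$. In particular $\tilde e_i\ge1-J\lambda$. Let $d=d_\theta(i)\ge1$, and choose $j\in\cN_i$ with $d_\theta(j)=d-1$. Keeping the terms $i$ and $j$,
\[
\sum_k\tilde e_k\eta^{d_\theta(k)}\ge(1-J\lambda)\eta^d+\frac{\aund\lambda}J\eta^{d-1}=(1+J\lambda)\eta^d\ge\eta^d+\lambda\eta^n .
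\]
Thus $z_i(\theta)\le e^{-c_0\lambda}w_iU$. Since $L_{i,t+1}(\theta)=1$, this proves the first claim, and \eqref{eq:blind} in this case.

If $Q^\partial>U/2$, then $M_i\le2Q^\partial$, and \eqref{eq:crude} yields $(z_i(\theta)/w_i)^\rho\le U^\rho+2J\lambda(Q^\partial)^\rho$. Also $U^\rho\le e^{-\rho c_0\lambda}U^\rho+\rho c_0\lambda(2Q^\partial)^\rho$. Together these give \eqref{eq:blind}.
\end{proof}

\subsection{The error bound under (A)}

Assume first that $B\ne\emptyset$. Fix $\alpha\in(\rho/g,1)$ and put $\gamma=\alpha/\rho$, so that $\gamma<1<g\gamma$. For an informed pair, $L_{j,t+1}(\theta)$ has a fixed nondegenerate conditional law with mean one. By strict concavity, there is $\delta\in(0,1/2)$ with $\E_tL_{j,t+1}(\theta)^\alpha\le1-2\delta$ for all such pairs. Raise \eqref{eq:blind} and \eqref{eq:crude} to the power $\gamma$ and use subadditivity. For informed $(j,\theta)$ we obtain
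\begin{equation}\label{eq:moments}
\begin{aligned}
U_{t+1}^\alpha&\le e^{-\alpha c_0\lambda_t}U_t^\alpha+(C_0\lambda_t)^\gamma(Q_t^\partial)^\alpha,\\
\E_t\,r_{j,t+1}(\theta)^\alpha&\le(1-2\delta)r_{jt}(\theta)^\alpha+2K\lambda_t^\gamma M_{jt}^\alpha .
\end{aligned}
\end{equation}

\paragraph{Step 1: a cyclic system.}
Let $h(j)=\max\{1,\operatorname{dist}(j,B)\}$, using directed distance, and set
\[
q_0(t)=\E\,U_t^\alpha,\qquad
q_k(t)=\sum_{\substack{(j,\theta)\text{ informed}\\ h(j)\ge k}}\E\,r_{jt}(\theta)^\alpha\quad(1\le k\le g-1).
\]
Suppose that $j\in I\cap\cN_i$ with $i\in B$. Go from $i$ to $j$, and then follow a shortest path to $B$, or repeat $j$ if $j\in B$. This walk has length $1+h(j)$ and its interior lies in $I$. Hence $h(j)\ge g-1$, and so $\E(Q_t^\partial)^\alpha\le q_{g-1}(t)$.

If $h(j)\ge k\ge2$, every $l\in\cN_j$ lies outside $B$ and has $h(l)\ge k-1$. Hence $\E M_{jt}^\alpha\le q_{k-1}(t)$. For any $j$, we have $\E M_{jt}^\alpha\le q_0(t)+q_1(t)$.

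Let $\eps_t=C_1\lambda_t^\gamma$, where $C_1=C_0+2nK^2$. Because $g\gamma>1$, we can choose $\lambda_\star>0$ so that $\lambda_t\le\lambda_\star$ implies
\begin{equation}\label{eq:small}
\eps_t\le\frac\delta2,\qquad \alpha c_0\lambda_t\le\frac\delta4,\qquad
\frac4\delta\Bigl(\frac{2\eps_t}\delta\Bigr)^g\le\frac{\alpha c_0\lambda_t}2 .
\end{equation}
Under (A), this holds from some time $t_0$ on. For $t\ge t_0$, summing \eqref{eq:moments} gives
\begin{equation}\label{eq:cycle}
\begin{aligned}
q_0(t+1)&\le e^{-\alpha c_0\lambda_t}q_0(t)+\eps_tq_{g-1}(t),\\
q_k(t+1)&\le(1-\delta)q_k(t)+\eps_tq_{k-1}(t)\qquad(1\le k\le g-1).
\end{aligned}
\end{equation}

\paragraph{Step 2: solving the system.}
The sequence $\eps_t$ may oscillate, so we use an envelope that decays slowly. Let $\beta=(1-\delta/4)^{1/g}$, $b_{t_0}=1$ and $X_{t_0}=\max_kq_k(t_0)$, and define
\[
b_{t+1}=\max\{\beta b_t,\,2\eps_t/\delta\}\le1,\qquad
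X_{t+1}=X_t\bigl(e^{-\alpha c_0\lambda_t}+\eps_tb_t^{g-1}\bigr).
\]
We claim that $q_k(t)\le X_tb_t^k$ for $0\le k\le g-1$ and $t\ge t_0$. The inductive step for $k=0$ is immediate from \eqref{eq:cycle}. For $k\ge1$, the bounds $b_t\le b_{t+1}/\beta$ and $\eps_t\le\delta b_{t+1}/2$ give
\[
q_k(t+1)\le X_tb_{t+1}^k\,\frac{1-\delta/2}{1-\delta/4}\le(1-\delta/4)X_tb_{t+1}^k\le X_{t+1}b_{t+1}^k ,
\]
which proves the claim. The same bounds give
\[
e^{\alpha c_0\lambda_t}\eps_tb_t^{g-1}\le\frac{\delta/2}{(1-\delta/4)^2}\,b_{t+1}^g\le b_{t+1}^g,
\qquad\text{so}\qquad X_{t+1}\le X_t\exp\bigl(-\alpha c_0\lambda_t+b_{t+1}^g\bigr).
\]
Sum the inequality $b_{s+1}^g\le(1-\delta/4)b_s^g+(2\eps_s/\delta)^g$ and use \eqref{eq:small}:
\[
\sum_{s=t_0}^{t-1}b_{s+1}^g\le\frac4\delta+\frac{\alpha c_0}2(\Lambda_t-\Lambda_{t_0}).
\]
Therefore $X_t\le X_{t_0}e^{4/\delta}e^{-\alpha c_0(\Lambda_t-\Lambda_{t_0})/2}$. By Lemma~\ref{lem:step}, the largest odds grow by a factor of at most $1/c_\ell$ per period, so $X_{t_0}$ is bounded independently of the rules. Finally,
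\[
1-\mu_{it}(\ts)\le\min\{1,R_{it}\}\le\sum_{\theta\ne\ts}r_{it}(\theta)^\alpha ,
\]
and the right side has expectation at most $Kq_0(t)+q_1(t)\le(K+1)X_t$. This proves \eqref{eq:rate}, after enlarging $C$ to cover $t<t_0$.

If $B=\emptyset$, take $\alpha=1/2$ and let $q(t)$ be the sum of $\E\,r_{jt}(\theta)^\alpha$ over all pairs. The second line of \eqref{eq:moments} gives $q(t+1)\le(1-\delta)q(t)$ once $2nK^2\lambda_t^\gamma\le\delta$. Since $\Lambda_t\le t$, \eqref{eq:rate} follows. \qed

\subsection{The error bound under (B)}

We start from the centrality weights and the supermartingale used in \cite{mtj,orc}; see \cite{tn} for such weights in general. Let $A_t=(a_{ij,t})$.

\begin{lemma}\label{lem:super}
There are deterministic probability vectors $v_t$ with $v_t^\top=v_{t+1}^\top A_t$ and $v_{it}\ge c_v:=(\aund(1-\abar)^2)^n$. The process $Y_t=\sum_iv_{it}R_{it}$ satisfies $Y_t-\E_tY_{t+1}=\sum_iv_{i,t+1}\Delta_{it}$, where
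\begin{equation}\label{eq:Delta}
\Delta_{it}:=(A_tR_t)_i-Z_{it}\ge(1-S_{it})\bigl(1+(A_tR_t)_i\bigr)\ge0 .
\end{equation}
Moreover, $\|\zeta_{it}-\sum_ja_{ij,t}\mu_{jt}\|_1\le2(1-S_{it})$.
\end{lemma}

\begin{proof}
To obtain $v_t$, solve the recursion backwards from a uniform vector at time $T$ and take a diagonal limit as $T\to\infty$. We have $a_{ii,t}\ge1-\abar\lambda_t\ge(1-\abar)^{\lambda_t}$. If $1\le\Lambda_t-\Lambda_s\le2$, the diagonal entries of $A_{t-1}\cdots A_s$ are therefore at least $(1-\abar)^2$. Its entries on edges are at least $\aund(1-\abar)^2$, by summing over the time at which the edge is crossed. A product of $n$ such blocks has all entries at least $c_v$, and so does any longer product. Hence the backward solution at time $s$ is at least $c_v$ if $[s,T]$ contains $n$ consecutive blocks starting at $s$. Otherwise $\Lambda_T-\Lambda_s\le2n$, and the diagonal alone gives the bound $(1-\abar)^{2n}/n$. Decreasing $\aund$ if necessary, we assume $\aund\le1/n$, so this bound is also at least $c_v$.

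By Lemma~\ref{lem:curv}(i), $\psi_{i,t}(\mu_t(\theta))\le\sum_ja_{ij,t}\mu_{jt}(\theta)$ for all $\theta$, so $S_{it}\le1$. Both $\zeta_{it}$ and $\sum_ja_{ij,t}\mu_{jt}$ dominate the measure $\psi_{i,t}(\mu_t(\cdot))$ of mass $S_{it}$. This gives the last claim. The other half of Lemma~\ref{lem:curv}(i) gives
\[
1+Z_{it}=\frac{S_{it}}{\psi_{i,t}(\mu_t(\ts))}\le S_{it}\bigl(1+(A_tR_t)_i\bigr),
\]
which is \eqref{eq:Delta}. The formula for the drift follows from $\E_tR_{i,t+1}=Z_{it}$.
\end{proof}

The next lemma is a quantitative, two-period version of the forecasting argument of \cite{jmst}. It uses full support to change one agent's signal while holding the others fixed.

\begin{lemma}\label{lem:fluct}
There is a constant $\kappa\in(0,1)$ such that $\E_s\sqrt{Y_{s+2}}\le(1-\kappa)\sqrt{Y_s}$ whenever $Q_s\ge U_s/2$.
\end{lemma}

\begin{proof}
Fix such a history and put $y=Y_s$ and $\sigma=y/(1+y)$. All odds are at most $2Q_s$, so some informed pair $(i,\theta)$ has $r_{is}(\theta)\ge y/(2K)$. Since $R_{is}\le y/c_v$,
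\begin{equation}\label{eq:mass}
\mu_{is}(\theta)\ge c_v\sigma/(2K).
\end{equation}
Suppose that $|Y-y|\le\eps y$ after every continuation of length one or two. We show that this is impossible for a small constant $\eps$. Below, $c$ and the implied constants depend only on $K$, $c_v$, $\abar$ and the likelihoods.

Let $t\in\{s,s+1\}$, with any signals in period $s+1$. Lemma~\ref{lem:super} gives $\Delta_{it}\le2\eps y/c_v$. We have $Z_{it}\ge(1-\abar)R_{it}-\Delta_{it}$ and $R_{i,s+1}\ge c_\ell Z_{is}$. For small $\eps$ it follows that $(A_tR_t)_i\ge Z_{it}\ge cy$ at both times. By Lemma~\ref{lem:super} again,
\begin{equation}\label{eq:near}
\zeta_{it}(\ts)=O\Bigl(\frac1{1+y}\Bigr),\qquad
\Bigl\|\zeta_{it}-\sum_ja_{ij,t}\mu_{jt}\Bigr\|_1=O(\eps\sigma).
\end{equation}

For $\omega\in\Omega_i$, let $L^\omega(\theta')=\ell_i^{\theta'}(\omega)/\ell_i^{\ts}(\omega)$, and write $\langle\cdot,\cdot\rangle$ for the inner product on $\mathbb R^\Theta$. If agent $i$ receives $\omega$ in period $t+1$, then $1+R_{i,t+1}=\langle\zeta_{it},L^\omega\rangle/\zeta_{it}(\ts)$. Changing only this signal to $\omega'$ affects no other term of $Y_{t+1}$. Hence $\langle\zeta_{it},L^\omega-L^{\omega'}\rangle=O(\eps y\,\zeta_{it}(\ts))=O(\eps\sigma)$. Averaging over $\omega'$ with weights $\ell_i^{\ts}(\omega')$ gives
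\begin{equation}\label{eq:forecast}
\langle\zeta_{it},L^\omega\rangle=1+O(\eps\sigma)\qquad(t=s,s+1).
\end{equation}

Let $\mu^\omega$ be the posterior obtained from $\zeta_{is}$ and the signal $\omega$. Apply \eqref{eq:near} and \eqref{eq:forecast} at time $s+1$ to two profiles that differ only in the signal of $i$. The weights and the other agents' beliefs are the same for both profiles, and $a_{ii,s+1}\ge1-\abar$. So $\langle\mu^\omega-\mu^{\omega'},L^\omega\rangle=O(\eps\sigma)$. Since $\zeta_{is}$ is a convex combination of its posteriors $\mu^{\omega'}$,
\[
\frac{\langle\zeta_{is},(L^\omega)^2\rangle}{\langle\zeta_{is},L^\omega\rangle}
=\langle\mu^\omega,L^\omega\rangle=\langle\zeta_{is},L^\omega\rangle+O(\eps\sigma).
\]
With \eqref{eq:forecast}, this yields $\langle\zeta_{is},(L^\omega-1)^2\rangle=O(\eps\sigma)$. Choosing $\omega$ with $L^\omega(\theta)\ne1$, we get $\zeta_{is}(\theta)=O(\eps\sigma)$. Then \eqref{eq:near} gives $\mu_{is}(\theta)=O(\eps\sigma)$, which contradicts \eqref{eq:mass} for small $\eps$.

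Fix such an $\eps$. Let $\tau$ be the first time in $\{s+1,s+2\}$ at which $|Y-y|>\eps y$, or $s+2$ if there is none. Such a deviation has conditional probability at least $\pi^2$. Both $Y$ and $\sqrt Y$ are supermartingales, and $2\sqrt x=1+x-(\sqrt x-1)^2$. Therefore
\[
\E_s\sqrt{Y_{s+2}/y}\le\E_s\sqrt{Y_\tau/y}\le1-\tfrac12\pi^2\bigl(\sqrt{1+\eps}-1\bigr)^2 .\qedhere
\]
\end{proof}

Choose $D$ with $2Ke^{-c_0D}/c_v\le1/4$, and let $s<t$ satisfy $\Lambda_t-\Lambda_s\ge D$. Let $\tau$ be the first $u\in[s,t]$ with $Q_u\ge U_u/2$, or $\infty$ if there is none. On $\{\tau=\infty\}$, Lemma~\ref{lem:blind} applies in every period, and
\[
Y_t\le KU_t\le Ke^{-c_0D}U_s\le2Ke^{-c_0D}Y_s/c_v\le Y_s/4 .
\]
Lemma~\ref{lem:fluct} and optional stopping now give
\begin{align*}
\E_s\sqrt{Y_{t+2}}
&\le(1-\kappa)\,\E_s\bigl[\sqrt{Y_\tau}\,;\,\tau\le t\bigr]+\E_s\bigl[\sqrt{Y_t}\,;\,\tau=\infty\bigr]\\
&=(1-\kappa)\,\E_s\sqrt{Y_{\tau\wedge t}}+\kappa\,\E_s\bigl[\sqrt{Y_t}\,;\,\tau=\infty\bigr]
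\le(1-\kappa/2)\sqrt{Y_s}.
\end{align*}
For the smallest admissible $t$, we have $\Lambda_{t+2}-\Lambda_s\le D+3$. Iterating over consecutive blocks yields
\[
\E\sqrt{Y_t}\le(1-\kappa/2)^{\lfloor\Lambda_t/(D+3)\rfloor}\sqrt{Y_0}\qquad\text{for all }t.
\]
Since $1-\mu_{it}(\ts)\le\sqrt{R_{it}}\le\sqrt{Y_t/c_v}$, this proves \eqref{eq:rate}. \qed

\subsection{Almost sure convergence}

If $t\lambda_t\to\infty$, then $\Lambda_t/\log t\to\infty$. By \eqref{eq:rate},
\[
\E\sum_te^{c\Lambda_t/2}\bigl(1-\mu_{it}(\ts)\bigr)\le C\sum_te^{-c\Lambda_t/2}<\infty ,
\]
so the summands tend to zero almost surely. Under (B), the nonnegative supermartingale $Y_t$ converges almost surely. If $\Lambda_t\to\infty$, its limit is zero by Fatou's lemma. This completes the proof of Theorem~\ref{thm:main}. \qed

\section{Proofs of Theorem~\ref{thm:fail} and Proposition~\ref{prop:slow}}\label{app:B}

\subsection{A comparison process}

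Fix $\theta\ne\ts$ and $p>0$, and omit $\theta$ from $r$, $z$ and $L$. With $C'=2^p/(p(1-\abar))$, define $\xi_i(0)=1$ and
\begin{equation}\label{eq:xi}
\xi_i(t+1)=L_{i,t+1}\max\Bigl\{e^{-C'\lambda_t}\xi_i(t),\ \tfrac12(\aund\lambda_t)^{1/p}\max_{j\in\cN_i\setminus\{i\}}\xi_j(t)\Bigr\}.
\end{equation}

\begin{lemma}\label{lem:compare}
\begin{enumerate}[label=\textup{(\roman*)}]
\item Under the CES rule with parameter $p$, we have $\inf_{i,t}r_{it}/\xi_i(t)>0$ whenever all agents learn.
\item Let $K=2$ and $r_{i0}\ge F$ for all $i$. Under the CES rule with parameter $-p$, on the event $\{\inf_{i,t}\xi_i(t)\ge1/F\}$ we have $r_{it}\ge F\xi_i(t)$ for all $i,t$.
\end{enumerate}
\end{lemma}

\begin{proof}
In both cases,
\[
z_{it}^p=\frac{\sum_ja_{ij,t}\,y_j\,r_{jt}^p}{\sum_ja_{ij,t}\,y_j},
\]
with $y_j=\mu_{jt}(\ts)^p$ in (i) and $y_j=\mu_{jt}(\theta)^{-p}$ in (ii). Suppose that the $y_j$ are within a factor $2^p$ of each other. The coefficient of $r_{jt}^p$ is then at least $2^{-p}\aund\lambda_t$ for $j\in\cN_i\setminus\{i\}$. The coefficient of $r_{it}^p$ is at least $(1+2^p\lambda_t/(1-\abar))^{-1}\ge e^{-pC'\lambda_t}$. So $r$ satisfies \eqref{eq:xi} with ``$\ge$'' in that period. The recursion is monotone and homogeneous.

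In (i), the condition on the $y_j$ holds from the time after which all $\mu_{jt}(\ts)\ge1/2$, and the claim follows. In (ii), argue by induction: $r_{jt}\ge F\xi_j(t)\ge1$ implies $\mu_{jt}(\theta)\ge1/2$.
\end{proof}

Unrolling \eqref{eq:xi} bounds $\xi$ from below along any \emph{route}. In each period, a route either stays at an agent or moves to an agent who listens to her. A stay at $i$ contributes the factor $e^{-C'\lambda_t}L_{i,t+1}$, which equals $e^{-C'\lambda_t}$ if $i\in B_\theta$. A move contributes at least $\frac12c_\ell(\aund\lambda_t)^{1/p}$. Large factors are supplied by the following standard change-of-measure estimate.

\begin{lemma}[Misleading runs]\label{lem:runs}
Let $j\notin B_\theta$ and $\eps\in(0,1)$. For all large $T$ and all $s$, with probability at least $1-\exp(-T^{\eps/2})$ there are $s\le u<v\le s+T$ such that $\prod_{u<t\le v}L_{jt}\ge T^{1-\eps}$.
\end{lemma}

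\begin{proof}
If the signals of $j$ were drawn from $\ell_j^\theta$, then $\log L_{jt}$ would have a positive mean $h$. Put $k=\lceil2h^{-1}\log T\rceil$. For large $T$, under this law the running product reaches $T^{1-\eps}$ within $k$ steps with probability at least $1/2$. When it first does so, it is at most $T^{1-\eps}/c_\ell$. The product is the likelihood ratio of the two laws, so the same event has true probability at least $\frac12c_\ell T^{\eps-1}$. The interval contains $\lfloor T/k\rfloor$ independent blocks of length $k$. All of them fail with probability at most $\exp(-\frac12c_\ell T^{\eps-1}\lfloor T/k\rfloor)$, which gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fail}}

Take $p=\rho$, and let $i_0,\dots,i_m$ be a walk attaining $m=g_\theta\le n$. By minimality, its consecutive agents are distinct. Fix $b\in(0,1)$ and $0<\eps<1-m/\rho$. Divide time into windows $[s_k,s_{k+1})$, where
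\[
s_0=0,\qquad T_k=\lceil(s_k+2)^b\rceil,\qquad s_{k+1}=s_k+T_k+3n .
\]
Then $k\le s_k=O(k^{1/(1-b)})$. Set $\lambda_t=(t+2)^{-b}$, with one exception: if $i_0\ne i_m$, set $\lambda_t=1/\log(t+3)$ in the last $n$ periods of each window. In either case $\lambda_t\to0$ and $t\lambda_t\to\infty$.

Below, $c>0$ denotes constants independent of $k$. The total attention in a window is at most $3n+2$, so the factors $e^{-C'\lambda_t}$ in a window have product at least $c$. A move in window $k$ contributes at least $cT_k^{-1/\rho}$.

By Lemma~\ref{lem:runs} and the Borel--Cantelli lemma, almost surely for all large $k$, agent $i_1$ has a run with product at least $T_k^{1-\eps}$ between some times $u<v$ in $[s_k+n,s_k+n+T_k]$. Consider the route that starts at $i_m$ at time $s_k$ and waits there until time $u-m+1$. It then moves through $i_{m-1},\dots,i_1$, stays at $i_1$ from $u$ to $v$, moves to $i_0$, and waits. It makes $m$ moves, so
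\[
\xi_{i_0}(s_{k+1}-n)\ge c\,T_k^{1-\eps-m/\rho}\,\xi_{i_m}(s_k).
\]
If $i_0=i_m$, the route waits for $n$ more periods. Otherwise it returns to $i_m$ in at most $n-1$ moves, by strong connectivity, and waits there. In both cases, for all large $k$,
\[
\xi_{i_m}(s_{k+1})\ge c\,(\log T_k)^{-n/\rho}\,T_k^{1-\eps-m/\rho}\,\xi_{i_m}(s_k)\ge2\,\xi_{i_m}(s_k).
\]
Now take any agent $l$ and any $t\in[s_k+n,s_{k+1}+n]$. Waiting at $i_m$ and then moving to $l$ so as to arrive at time $t$ gives $\xi_l(t)\ge cT_{k+1}^{-n/\rho}\xi_{i_m}(s_k)$. Since $T_k$ grows only polynomially in $k$, we conclude that $\min_l\xi_l(t)\to\infty$ almost surely.

If all agents learn, then $r_{it}\to0$. By Lemma~\ref{lem:compare}(i), this event has probability zero, which proves (i). For (ii), note that $\inf_{i,t}\xi_i(t)>0$ almost surely. The event in Lemma~\ref{lem:compare}(ii) therefore has probability tending to one as $F\to\infty$. On that event, almost surely $r_{it}\to\infty$ for every $i$. \qed

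\subsection{Proof of Proposition~\ref{prop:slow}}

(i) If $i\in B_\theta$, staying at $i$ gives $\xi_i(t)\ge e^{-C'\Lambda_t}$. Combine Lemma~\ref{lem:compare}(i) with $1-\mu_{it}(\ts)\ge\frac12\min\{1,r_{it}\}$.

(ii) Choose $\theta$ with $B_\theta\neq\emptyset$. By strong connectivity, some $j\notin B_\theta$ listens to some $i\in B_\theta$. Fix $0<\eps<1-1/p$. By Lemma~\ref{lem:runs}, almost surely for all large $T=2^k$, agent $j$ has a run with product at least $T^{1-\eps}$ between some times $u<v$ in $[T,2T]$. Take the route that stays at $i$ until time $u-1$, moves to $j$, and stays there until time $v$. Since $\Lambda_t=\log\log t+O(1)$,
\[
\xi_j(v)\ge c\,(\log T)^{-C'-1/p}\,T^{1-\eps-1/p}.
\]
Thus $\limsup_t\xi_j(t)=\infty$ almost surely, and Lemma~\ref{lem:compare}(i) rules out learning. \qed

\end{document}
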